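# On Identifying Tree-Structured Perfect Maps from Contaminated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgelt showed that a maximum weight spanning tree identifies a tree-structured perfect map for every symmetric edge evaluation measure that obeys a strict data processing inequality. This paper asks how much error in the distribution the best measure can tolerate. Let the attributes have at most $k$ values, and let their strictly positive distribution have total variation distance at least $\gamma$ from all distributions that factorize over another tree. For $k\ge3$, mutual information, the $\chi^2$ measure and all other twice continuously differentiable measures tolerate only errors of size $O(\gamma^2)$. I construct a measure that tolerates $\gamma^{3/2}/\sqrt k+\gamma^2$, up to a factor logarithmic in $k/\gamma$. For small $\gamma$ and $k\ge1400\ln^2(1/\gamma)$, I prove that this is optimal among all edge evaluation measures, up to a polylogarithmic factor. In contrast, a rule that compares the two-dimensional marginals directly tolerates errors of order $\gamma/k$.

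## 1 Introduction

An undirected graph $G$ over a set of attributes is an *independence map* of a distribution $p$ if every separation in $G$ corresponds to a conditional independence in $p$. It is a *perfect map* if the converse holds as well [13]. Throughout, there are at least three attributes, and their domains are finite.

An *edge evaluation measure* $m$ assigns a real number $m(A,B)=m(B,A)$ to the joint probability table of two attributes. Borgelt [3] considered measures that satisfy

$$m(C,AB)\ge m(C,B),\quad\text{with equality exactly if } C\perp\!\!\!\perp A\mid B. \tag{1}$$

He proved that a tree-structured perfect map is the unique maximum weight spanning tree for each of them, and that mutual information and the $\chi^2$ measure are examples. His theorem presupposes that the weights are computed from $p$ itself. In practice they come from a nearby distribution $q$, for instance because some records are faulty. It is natural to ask how much can then be gained by choosing $m$ well.

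Let $\|\cdot\|$ denote half the $\ell_1$ norm, so that $\|p-q\|$ is the total variation distance. If the tree $G$ is a perfect map of $p$, define the *margin* of $p$ as

$$\gamma(p)=\inf\{\|p-p'\| : \text{a spanning tree other than } G \text{ is an independence map of } p'\}.$$

The margin does not refer to any measure. If $\|p-q\|<\gamma(p)/2$, then $G$ is the tree whose distributions come closest to $q$, so $q$ still determines $G$.

I say that $m$ *tolerates* $\varepsilon$ for $(k,\gamma)$ if the following holds. Let $p$ be any strictly positive distribution over attributes with at most $k$ values each, with a tree-structured perfect map $G$ and margin at least $\gamma$. Let $q$ be strictly positive with $\|p-q\|\le\varepsilon$. Then $G$ is the unique maximum weight spanning tree for the weights $m$ computed from $q$.

Let $\varepsilon_m(k,\gamma)$ be the supremum of the tolerated $\varepsilon$, or $0$ if there are none, and let

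$$\varepsilon^*(k,\gamma)=\sup_m\,\varepsilon_m(k,\gamma).$$

This supremum ranges over all measures. They may depend on $k$ and $\gamma$, and they need not be continuous or satisfy (1). Clearly $\varepsilon^*$ is nonincreasing in $k$ and nondecreasing in $\gamma$.

For small $\gamma$ and $k\ge1400\ln^2(1/\gamma)$, I show that $\varepsilon^*(k,\gamma)$ equals

$$\psi(k,\gamma)=\frac{\gamma^{3/2}}{\sqrt k}+\gamma^2$$

up to a factor $O(\ln^4(k/\gamma))$. Section 2 proves that no measure does better. Section 3 constructs a measure that attains this bound and satisfies (1).

## 2 Limits of Identification by Spanning Trees

Spanning tree construction goes back to Chow and Liu [7]. Its stability has mostly been studied with mutual information as the weight. Nikolakakis, Kalogerias and Sarwate [12], building on [17], show that it needs a nearly optimal number of samples when the difficulty of an instance is expressed by a gap between mutual informations. Boix-Adserà, Bresler and Koehler [2] show that under a slight misspecification the Chow–Liu tree can be unsuitable for prediction. Noise that acts on each attribute separately is treated in [4]. These results do not limit what another edge weight could achieve under arbitrary small errors. The following theorem does.

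**Theorem 1.** *For all sufficiently small $\gamma>0$ the following bounds hold with absolute constants.*

*(a) If $k\ge8$, then $\varepsilon^*(k,\gamma)=O\big(\gamma/\ln(1/\gamma)\big)$.*

*(b) If $k\ge1400\ln^2(1/\gamma)$, then $\varepsilon^*(k,\gamma)=O\big(\psi(k,\gamma)\ln^3(1/\gamma)\big)$.*

The plan is to build a long chain of tables, each clearly more informative than its predecessor. Small errors suffice to close this chain into a cycle, and no real-valued measure can increase all the way around a cycle. The main difficulty is to make the chain long while keeping the domains small.

Some notation and three lemmas are needed first. For a distribution $p$ of $A,B,C$ let $p^\circ=p_{AC}\,p_{B|C}$, where conditionals given impossible values are chosen arbitrarily. Put

$$\delta(A,B\mid C)=\|p-p^\circ\|=\sum_c p(c)\,\|p_{AB|c}-p_{A|c}\,p_{B|c}\|.$$

If $A\perp\!\!\!\perp C\mid B$, then

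$$\delta(A,B\mid C)=\sum_{b,c}p(b,c)\,\|p_{A|b}-p_{A|c}\|. \tag{2}$$

For any two distributions we have

$$\|p^\circ-q^\circ\|\le\|p_{AC}-q_{AC}\|+2\|p_{BC}-q_{BC}\|. \tag{3}$$

Indeed, $p_{AC}\,q_{B|C}$ has distance $\|p_{AC}-q_{AC}\|$ from $q^\circ$. Its distance from $p^\circ$ is $\|p_{BC}-p_C\,q_{B|C}\|\le\|p_{BC}-q_{BC}\|+\|q_C-p_C\|$.

**Lemma 1.** *Let $p$ satisfy $A\perp\!\!\!\perp C\mid B$, but not $A\perp\!\!\!\perp C$. Let $\delta(A,B\mid C)$ and $\delta(B,C\mid A)$ be at least $d>0$. Then arbitrarily close to $p$ there are strictly positive distributions with perfect map $A-B-C$ and margin at least $d/5$.*

*Proof.* If $q$ satisfies $A\perp\!\!\!\perp B\mid C$, then $q=q^\circ$, and (3) gives $d\le\|p-p^\circ\|\le4\|p-q\|$. The same holds with $A$ and $C$ exchanged. So $p$ has distance at least $d/4$ from the distributions of the other two trees.

Mix each of $p_B$, $p_{A|B}$ and $p_{C|B}$ with a small amount of the uniform distribution. The product is strictly positive and satisfies $A\perp\!\!\!\perp C\mid B$. If the amount is small enough, $A$ and $C$ stay dependent, and the distance from the other trees stays at least $d/5$. This excludes $A\perp\!\!\!\perp B\mid C$ and $B\perp\!\!\!\perp C\mid A$. Each of $A\perp\!\!\!\perp B$ and $B\perp\!\!\!\perp C$ would imply $A\perp\!\!\!\perp C$. Hence no further independence holds. □

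**Lemma 2.** *Let $N\ge2$ and $0<h\le1/2$. Let $P_0,\dots,P_N$ be $2\times\kappa$ probability tables with uniform first marginal, none of them a product table. Suppose that for each $t<N$ there is a distribution $p_t$ with*

$$A\perp\!\!\!\perp C\mid B,\qquad (A,B)\sim P_{t+1},\qquad (A,C)\sim P_t,\qquad\delta(A,B\mid C)\ge h.$$

*Then $\varepsilon^*(2\kappa,h/10)\le1/N$.*

*Proof.* Let $\eta=1/(2N)$. Double the domains of $B$ and $C$ by attaching a tag $0$ or $1$ to their values. For $t<N$ let $q_t$ be the following mixture, in which $B$ and $C$ always carry the same tag.

| Weight | Tag | Component |
|---|---|---|
| $1/2$ | 0 | $p_t$ |
| $(N-t-1)\eta$ | 1 | $B=C$ and $(A,B)\sim P_N$ |
| $t\eta$ | 1 | $B=C$ and $(A,B)\sim P_0$ |
| $\eta$ | 1 | $(A,B)\sim P_0$, $(A,C)\sim P_N$ and $B\perp\!\!\!\perp C\mid A$ |

Write $\oplus$ for placing two tables side by side, and let

$$Q_t=\tfrac12P_t\oplus\eta\big((N-t)P_N+tP_0\big).$$

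Under $q_t$ we have $(A,C)\sim Q_t$ and $(A,B)\sim Q_{t+1}$. The table $Q_N$ is $Q_0$ with the tags exchanged. Repeating the construction with exchanged tags therefore gives distributions $q_N,\dots,q_{2N-1}$ and tables $Q_N,\dots,Q_{2N}$ with $Q_{2N}=Q_0$.

Let $p'_t$ result from $q_t$ by deleting the last component and renormalizing. Under $p'_t$ we have $A\perp\!\!\!\perp C\mid B$, the attributes $A$ and $C$ are dependent, and $\delta(A,B\mid C)\ge h/2$. The common tag is independent of $A$, and one of its values has probability $\pi=1/(2-2\eta)\in[1/2,2/3]$. Independent copies of the tag would differ with probability $2\pi(1-\pi)$. Hence $\delta(B,C\mid A)\ge4/9\ge h/2$.

Let $u$ be the uniform distribution. By Lemma 1 there is a strictly positive $\tilde p_t$ with perfect map $A-B-C$ and margin at least $h/10$ that satisfies $\tilde p_t\le p'_t+\eta u$ entrywise. The strictly positive distribution $\tilde q_t=(1-\eta)q_t+\eta u$ satisfies

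$$\tilde q_t\ge(1-\eta)^2p'_t+\eta u\ge(1-1/N)\,\tilde p_t, \tag{4}$$

so $\|\tilde q_t-\tilde p_t\|\le1/N$. Its tables for $(A,C)$ and $(A,B)$ are $\tilde Q_t$ and $\tilde Q_{t+1}$, where $\tilde Q_t$ is the corresponding mixture of $Q_t$ with the uniform table.

Suppose that $m$ tolerates $1/N$. Under $\tilde q_t$ it must prefer the tree $A-B-C$ to the tree $A-C-B$, which means $m(\tilde Q_t)<m(\tilde Q_{t+1})$. This cannot hold for all $t<2N$, because $\tilde Q_{2N}=\tilde Q_0$. □

The next lemma obtains such chains from nested polygons.

**Lemma 3.** *Let $N\ge2$ and let $f_0\le f_0^+\le f_1\le\dots\le f_{N-1}^+\le f_N$ be concave piecewise linear functions on a compact interval $J$. Assume that they vanish at both ends of $J$, are not identically zero, and have slopes in $[-S,S]$. Assume also that each $f_t$ has at most $\kappa$ pieces, and that $\int_J|(f_t^+-f_t)'|\ge V>0$ for all $t<N$. Then*

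$$\varepsilon^*\Big(2\kappa,\ \frac{V}{40\,S\,|J|}\Big)\le\frac1N.$$

*Proof.* Let $\xi$ be uniform on $J$, and let $\mu_f$ be the law of $\frac12+f'(\xi)/(4S)$. For each of the given functions this law has finite support in $[\frac14,\frac34]$ and mean $\frac12$.

I use the classical characterization of the convex order by integrated quantile functions and by martingales ([1], [15, Theorems 3.A.4 and 3.A.5]). It says that if $f\le\tilde f$ are concave and agree at both ends of $J$, then there are $X\sim\mu_f$ and $Y\sim\mu_{\tilde f}$ with $E[Y\mid X]=X$.

Applying this twice gives a martingale $(X,Z,Y)$ with laws $\mu_{f_t}$, $\mu_{f_t^+}$ and $\mu_{f_{t+1}}$. Then

$$E|Y-X|\ \ge\ E|Z-X|\ \ge\ \frac1{4S|J|}\int_J|(f_t^+-f_t)'|\ \ge\ \frac{V}{4S|J|}=:h.$$

The first step is Jensen's inequality. The second holds because both derivatives are nonincreasing and the monotone coupling minimizes the expected distance. In particular $h\le1/2$.

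Let $B$ and $C$ be the ranks of $Y$ and $X$ within their supports, and let $A$ be binary with $P(A=1\mid X,Y)=Y$. Then $A\perp\!\!\!\perp C\mid B$ and $P(A=1\mid C)=X$. So the table $P_t$ of $(A,C)$, padded with zeros to $\kappa$ columns, depends only on $f_t$. The table of $(A,B)$ arises from $f_{t+1}$ in the same way. No $P_t$ is a product table, since $f_t$ is not linear. By (2), $\delta(A,B\mid C)=E|Y-X|\ge h$. Now apply Lemma 2. □

*Proof.* (of Theorem 1(a))
Let $n\ge2$, $\tau=2^{-n}$ and $J=[0,3]$. For $y\in\{\frac12,\frac12+\tau,\dots,1-\tau\}$ and $0\le j\le n$ let

$$f_{y,j}(x)=\min\{x,\ 3-x,\ y+\tau,\ y+2^j\tau(x-y)\}.$$

These functions have at most four pieces and slopes in $[-1,1]$. They increase in the lexicographic order of $(y,j)$. For $j<n$, the difference $f_{y,j+1}-f_{y,j}$ equals $\tau/2$ at $x=y+2^{-j-1}$, so its variation is at least $\tau$. There are $n2^{n-1}$ such steps. Lemma 3 gives $\varepsilon^*(8,2^{-n}/120)\le2^{1-n}/n$. Choose $n=\lfloor\log_2\frac1{120\gamma}\rfloor$. □

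*Proof.* (of Theorem 1(b))
I raise a smooth concave curve by adding small bumps, and I mark points on it after each bump. The polygons will be the upper hulls of the marked points. Coarse bumps regularly cover the points marked for finer ones, which keeps the number of vertices small.

Fix integers $L\ge0$ and $M\ge1$, and put

$$\ell=L+1,\qquad K=280\ell^2,\qquad\nu=12\ell,\qquad W=13M,\qquad J=[-2W,2W].$$

*The bumps.* Let $\beta\ge0$ be the quadratic B-spline with knots $0,1,2,3$. It is continuously differentiable, has support $[0,3]$, and satisfies $|\beta''|\le2$ between the knots. It obeys the standard identities [6]

$$\sum_{i\in\mathbb Z}\beta(x-i)=1,\qquad4\beta(x)=\sum_{d=1}^8\beta(2x-c_d),\qquad(c_1,\dots,c_8)=(0,1,1,1,2,2,2,3).$$

Consider the complete ordered 8-ary tree of depth $L$. Its root has position $0$. If a node $v$ of depth $j$ has position $x_v$, its $d$-th child has position $x_v+c_d2^{-j-1}$. For $v$ of depth $j$ define

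$$I_v=[x_v,\,x_v+3\cdot2^{-j}],\qquad\beta_v(x)=4^{-j}\beta\big(2^j(x-x_v)\big),\qquad\varphi_v(x)=\sum_{i=-2}^2\beta_v(x-i2^{-j}).$$

The interval of a child lies in that of its parent. For an inner node, $\beta_v$ is the sum of the functions $\beta_w$ of its children. The function $\varphi_v$ is nonnegative, equals $4^{-j}$ on $I_v$, and vanishes outside $(-2,5)$.

List the nodes in postorder, so that each node follows its descendants. For every initial segment $\mathcal S$ of this list,

$$\Big|\sum_{v\in\mathcal S}\varphi_v''\Big|\le70\ell^2. \tag{5}$$

To see this, fix a depth $j$. The nodes of depth $j$ in $\mathcal S$ form an initial segment of that level. They are therefore the depth-$j$ nodes of at most $7\ell$ disjoint complete subtrees. So their functions $\beta_v$ add up to a sum of at most $7\ell$ functions $\beta_w$, each with $|\beta_w''|\le2$. Summing over five translates and $\ell$ depths gives (5).

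The functions $\beta_v$ of a complete level add up to $\beta$. Hence

$$\sum_{s\in\mathbb Z}\sum_v\varphi_v(x-s)=5\ell. \tag{6}$$

*The process.* Start with $g(x)=K(4W^2-x^2)$ and the two marked points $(\pm2W,0)$. To *mark at $x$* means to mark the point $(x,g(x))$ for the current $g$. Perform rounds $r=0,\dots,8\ell M^2-1$. In round $r$, call the $M$ integers $s\in[0,8M-1]$ with $s\equiv r\pmod8$ *active*. The round has two parts.

1. Add $1$ to $g$, and mark at all multiples of $1/\nu$ in $[-W,W]$.
2. For each node $v$ in postorder, add $\sum_s\varphi_v(x-s)$ to $g(x)$, where $s$ ranges over all integers congruent to $r$ modulo 8. Then, for each active $s$, mark at $3\nu+1$ equally spaced points of $s+I_v$, including the endpoints.

At any time let $f$ be the least concave function on $J$ that lies on or above all marked points. Both $f$ and $g$ only increase, and $f(\pm2W)=0$.

*Curvature.* By (6), each completed group of eight rounds adds a constant to $g$. By (5), each round of the current group changes $g''$ by at most $70\ell^2$, since its translates have disjoint supports. As $8\cdot70\ell^2=2K$, we always have $-4K\le g''\le0$ between the knots.

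So $g$ is concave, which gives $f\le g$. Moreover, the linear interpolant of $g$ on a grid of mesh $2^{-j}/\nu$ falls below $g$ by at most

$$\frac{4K}{8}\cdot\frac{4^{-j}}{\nu^2}\le4^{-j}. \tag{7}$$

*Number of pieces.* Part 1 raises $g$ by $1$. By (7) with $j=0$, the polygon through the new marks lies on or above the previous $g$ on $[-W,W]$. Thus all earlier marks except $(\pm2W,0)$ can be deleted without changing $f$.

Similarly, treating a node $v$ of depth $j$ raises $g$ by $4^{-j}$ on $s+I_v$. By (7), the marks made in this round for the proper descendants of $v$ can then be deleted. What remains of part 2 belongs to treated nodes that have no treated parent, and there are at most eight such nodes of each depth. The number of pieces of $f$ is therefore at most

$$2+(2W\nu+1)+8\ell M(3\nu+1)\le700\,\ell^2M=:\kappa.$$

*Slopes.* By (6), we always have $g\le4KW^2+8\ell M^2+5\ell^2M^2\le5KW^2$. The concave function $f$ is linear on $[-2W,-W]$ and on $[W,2W]$. Hence its slopes are at most $S=5KW$ in absolute value.

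*Progress.* Over all rounds, a leaf is treated $N=8^{L+1}\ell M^2$ times. For $t=0,\dots,N-1$, let $f_t$ and $f_t^+$ be the function $f$ immediately before and after these steps, and let $f_N$ be the final $f$.

Fix such a step and an active $s$. Part 1 of the current round marked at $s-2$ and $s+6$, and $g$ has not changed at these points since. So $f_t=f_t^+=g$ there. At a new mark in $s+I_v$, the function $f_t^+$ equals the new $g$, while $f_t$ is at most the old $g$. So $f_t^+-f_t\ge4^{-L}$ there. The $M$ intervals $[s-2,s+6]$ have disjoint interiors, and consequently

$$\int_J|(f_t^+-f_t)'|\ge2M4^{-L}=:V.$$

Since $V/(40S|J|)=M4^{-L}/(400KW^2)$, Lemma 3 yields

$$\varepsilon^*\Big(1400\,\ell^2M,\ \frac{4^{-L}}{2\cdot10^7\,\ell^2M}\Big)\le\frac1{8^{L+1}\ell M^2}. \tag{8}$$

*Choice of parameters.* Let $a=7\cdot10^{-5}$ and

$$k'=\min\Big\{k,\frac a\gamma\Big\},\qquad L=\Big\lfloor\log_4\frac a{\gamma k'}\Big\rfloor,\qquad M=\Big\lfloor\frac{k'}{1400\ell^2}\Big\rfloor.$$

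For small $\gamma$ we have $L\ge0$, $\ell\le\ln(1/\gamma)$ and $k'\ge1400\ln^2(1/\gamma)$. Hence $M\ge1$ and $M\ge k'/(2800\ell^2)$. The first argument in (8) is at most $k$, and the second is at least $a4^{-L}/k'\ge\gamma$. Finally $8^{L+1}\ge(a/(\gamma k'))^{3/2}$, so

$$\varepsilon^*(k,\gamma)=O\big(\ell^3\gamma^{3/2}/\sqrt{k'}\big)=O\big(\psi(k,\gamma)\ln^3(1/\gamma)\big).\qquad\square$$

Note that the counterexamples have only three attributes, one of them binary. By (4), they also have the form $q=(1-\varepsilon)p+\varepsilon r$ of Huber's contamination model [9]. Faulty records need only be added, and no correct record has to be removed.

One might suspect that the loss comes from using only two-dimensional marginals. The next theorem shows that, for $k$ well below $1/\gamma$, these marginals allow much more than Theorem 1(b) permits.

**Theorem 2.** *Let $p$ be strictly positive, with domains of size at most $k$, a tree-structured perfect map $G$ and margin at least $\gamma$. Let $\|p-q\|<\gamma/(16k)$. Then $A$ and $B$ are adjacent in $G$ exactly if every other attribute $C$ satisfies*

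$$\rho_q(A,B,C):=\Big\|q_{AB}-\sum_cq(c)\,q_{A|c}\,q_{B|c}\Big\|>\frac\gamma{4k}.$$

The proof uses a lemma that is needed again in Section 3.

**Lemma 4.** *Let $p$ and $G$ be as in Theorem 2. Let $A-B$ be an edge of $G$, and let $C\ne B$ lie on the same side of this edge as $B$. Then $\delta(A,B\mid C)\ge\gamma$.*

*Proof.* Root $G$ at $B$, and factorize $p$ accordingly. Replace the factor $p_{A|B}$ by $p_{A|C}$. The resulting distribution factorizes over the tree in which $A$ is attached to $C$ instead of $B$. Its distance from $p$ is the right side of (2). □

*Proof.* (of Theorem 2)
We have $\rho_q=\|q_{AB}-q^\circ_{AB}\|$, so (3) gives $|\rho_q-\rho_p|<\gamma/(4k)$. If $A$ and $B$ are not adjacent, then $\rho_p=0$ for any $C$ between them. It remains to show that $\rho_p\ge\gamma/(2k)$ if they are adjacent. By symmetry we may assume that $C$ lies on the side of $B$.

For a table $P$ of $A$ and a second attribute $X$, let

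$$F(P)=\sum_c\sum_x\big\|P(\cdot,x)-P(x)\,p_{A|c}\big\|.$$

By the triangle inequality, $|F(P)-F(P')|\le2k\|P-P'\|$, and $F$ does not increase if $X$ is passed through a channel. In particular $F(p^\circ_{AB})\le F(p_{AC})$. Furthermore,

$$F(p_{AB})-F(p_{AC})=\sum_{c,c'}\Big(\sum_bp(b,c')\,\|p_{A|b}-p_{A|c}\|-p(c')\,\|p_{A|c'}-p_{A|c}\|\Big).$$

Each bracket is nonnegative, because $p_{A|c'}=\sum_bp(b\mid c')\,p_{A|b}$. By (2), the brackets with $c'=c$ add up to $\delta(A,B\mid C)$, which is at least $\gamma$ by Lemma 4. Hence $2k\rho_p\ge F(p_{AB})-F(p^\circ_{AB})\ge\gamma$. □

## 3 Edge Evaluation Measures

This section first examines the two measures treated in [3], and then constructs one that nearly attains the bound of Theorem 1(b). Mutual information $I_{\rm mut}$ is taken with natural logarithms, and $\chi^2$ is taken without the sample size factor.

### 3.1 Mutual Information and the $\chi^2$ Measure

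Both measures are smooth on strictly positive tables. This alone limits their tolerance.

**Theorem 3.** *Let $m$ be twice continuously differentiable on the strictly positive $2\times3$ tables. Then $\varepsilon_m(k,\gamma)=O(\gamma^2)$ as $\gamma\to0$ for all $k\ge3$, with a constant that depends only on $m$.*

*Proof.* For $0<\theta<1/8$ and $|s|\le1/8$, let $P(\theta,s)$ be the following table of a binary attribute $A$ and a ternary attribute. The three values have probabilities $\frac14,\frac14,\frac12$. Given these values, $A=1$ has probabilities $\frac12+\theta+s$, $\frac12+\theta-s$ and $\frac12-\theta$. In particular $A$ is uniform. Put $\Phi(\theta,s)=m(P(\theta,s))$.

Suppose first that $\Phi(\cdot,0)$ is constant. Let $(A,B)\sim P(\frac1{10},0)$. Let $C$ equal $B$ with probability $\frac12$, and an independent copy of $B$ otherwise. This distribution is strictly positive, with perfect map $A-B-C$ and positive margin. As $(A,C)\sim P(\frac1{20},0)$, we get $m(A,B)=m(A,C)$. So $m$ fails even without errors.

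Otherwise fix $\theta$ with $\partial_\theta\Phi(\theta,0)\ne0$. By Taylor's theorem, one of the choices $s=\pm10\gamma$ gives $\Phi(\theta,s)\le\Phi(\theta,0)+O(\gamma^2)$. Hence there is a $\theta'$ with $|\theta'-\theta|=O(\gamma^2)$ and $\Phi(\theta',0)\ge\Phi(\theta,s)$.

Define $p$ by $(A,B)\sim P(\theta,s)$, with $C=3$ if $B=3$, and $C$ drawn uniformly from $\{1,2\}$ otherwise. Then $(A,C)\sim P(\theta,0)$ and $\delta(A,B\mid C)=5\gamma$. Since the events $B=3$ and $C=3$ coincide, $\delta(B,C\mid A)\ge2(\frac14-\theta^2)\ge5\gamma$. Lemma 1 gives a strictly positive distribution within $\gamma^2$ of $p$ that has perfect map $A-B-C$ and margin at least $\gamma$.

The tables $P(\theta,0)$ and $P(\theta',0)$ have distance $|\theta-\theta'|$ and the same marginal on $A$. So we can obtain $(A,C)\sim P(\theta',0)$ from $p$ by changing only $C$, with probability $|\theta-\theta'|$. Now add, with weight $\gamma^2$, the distribution that has the same tables for $(A,B)$ and $(A,C)$ and satisfies $B\perp\!\!\!\perp C\mid A$. The resulting mixture $q$ is strictly positive and lies within $O(\gamma^2)$ of $p$. Under $q$ we have $m(A,C)\ge m(A,B)$, so $m$ fails. □

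### 3.2 The Swap Measure

Draw two independent records of $(C,A)$ and exchange their values of $A$. Let the *swap measure* be the total variation distance between the laws of the pair of records before and after the exchange. With $p_{ij}=P(C=c_i,A=a_j)$, it is

$$\Lambda(C,A)=\frac12\sum_{i,i'}\sum_{j,j'}|p_{ij}\,p_{i'j'}-p_{ij'}\,p_{i'j}|.$$

This measure is symmetric, and special cases of it are familiar. For $2\times2$ tables it is twice the absolute determinant, a quantity used by Steel [16] for tree reconstruction and by Kong [10] as a dependence measure. For binary $C$ it is Gini's mean difference of $P(C=c_1\mid A)$.

**Theorem 4.** *The measure $m^*=I_{\rm mut}+\Lambda$ satisfies (1). There is an absolute constant $c>0$ such that for all $k\ge2$ and $0<\gamma\le1$,*

$$\varepsilon_{m^*}(k,\gamma)\ge\frac{c\,\psi(k,\gamma)}{\ln(k/\gamma)}.$$

The proof rests on a quantitative form of (1).

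**Lemma 5.** *If $B$ has at most $k$ values and $\delta=\delta(C,A\mid B)$, then*

$$m^*(C,AB)-m^*(C,B)\ge\psi(k,\delta).$$

*If $\delta=0$, the left side is zero.*

*Proof.* Moving the sums over $i'$ and $j'$ inside the absolute value shows that

$$\Lambda(C,A)\ge\|p_{CA}-p_C\,p_A\|. \tag{9}$$

Write $p_{ijb}=P(C=c_i,A=a_j,B=b)$, and let a dot denote summation over an index. Let $w_b=p_{..b}$ and $d_b=\|p_{CA|b}-p_{C|b}\,p_{A|b}\|$, so that $\delta=\sum_bw_bd_b$. For all $i,i',b,b'$,

$$\sum_{j,j'}|p_{ijb}\,p_{i'j'b'}-p_{ij'b'}\,p_{i'jb}|\ \ge\ |p_{i.b}\,p_{i'.b'}-p_{i.b'}\,p_{i'.b}|. \tag{10}$$

The left sides add up to $2\Lambda(C,AB)$, and the right sides add up to $2\Lambda(C,B)$. For a fixed $b=b'$ the right sides vanish. The corresponding left sides add up to $2w_b^2$ times the swap measure of $p_{CA|b}$. With (9) we obtain

$$\Lambda(C,AB)-\Lambda(C,B)\ge\sum_bw_b^2d_b.$$

By the chain rule, $I_{\rm mut}(C,AB)-I_{\rm mut}(C,B)$ is the conditional mutual information of $C$ and $A$ given $B$. By Pinsker's inequality [8] it is at least $2\sum_bw_bd_b^2$.

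The first bound is weak for rare values of $B$, and the second is weak for faint dependences. Their sum satisfies

$$\sum_b\big(w_b^2d_b+w_bd_b^2\big)+\sum_bw_bd_b^2\ \ge\ 2\sum_b(w_bd_b)^{3/2}+\delta^2\ \ge\ \frac{2\delta^{3/2}}{\sqrt k}+\delta^2,$$

by the inequality of arithmetic and geometric means and by convexity.

If $\delta=0$, then $p_{ijb}=p_{i.b}\,P(a_j\mid b)$, so (10) holds with equality. The conditional mutual information vanishes as well. □

*Proof.* (of Theorem 4)
Condition (1) follows from Lemma 5. Let $p$ have the perfect map $G$ and margin at least $\gamma$, and write $\psi=\psi(k,\gamma)$.

Let $X$ and $Y$ be nonadjacent, and let $A-B$ be an edge on the path from $X$ to $Y$, with $A$ nearer to $X$. By symmetry we may assume $Y\ne B$. Either $X=A$ or $X\perp\!\!\!\perp Y\mid A$, so (1) gives $m^*(X,Y)\le m^*(A,Y)$. Since $A\perp\!\!\!\perp Y\mid B$, Lemmas 4 and 5 give

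$$m^*(A,B)=m^*(A,BY)\ge m^*(A,Y)+\psi\ge m^*(X,Y)+\psi. \tag{11}$$

Now let $\|p-q\|\le\varepsilon\le1/4$. The law of two independent records changes by at most $2\varepsilon$, so $\Lambda$ changes by at most $4\varepsilon$. Two distributions on $D$ points at $\ell_1$ distance $x\le1/2$ have entropies that differ by at most $x\ln(D/x)$ [8, Theorem 17.3.3]. So $I_{\rm mut}$ changes by at most $6\varepsilon\ln(k^2/(2\varepsilon))$. Altogether, every edge weight changes by at most $14\varepsilon\ln(k/\varepsilon)$.

Take $\varepsilon=c\psi/\ln(k/\gamma)$. Since $\psi\ge\gamma^2$, we have $k/\varepsilon\le(k/\gamma)^3/c$. For a small absolute constant $c$ it follows that $\varepsilon\le1/4$ and $28\varepsilon\ln(k/\varepsilon)<\psi$. By (11), every nonadjacent pair is then still lighter under $q$ than every edge on its path. Hence $G$ is the unique maximum weight spanning tree. □

Theorems 1(b) and 4 together give the following result.

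**Corollary 1.** *For sufficiently small $\gamma$ and $k\ge1400\ln^2(1/\gamma)$, no edge evaluation measure tolerates more than $O(\ln^4(k/\gamma))$ times the error that $m^*$ tolerates.*

Note that $m^*$ depends on neither $k$ nor $\gamma$, and that its guarantee is independent of the number of attributes. It is nonnegative and vanishes exactly for independent attributes. By [3, Theorem 2], which extends [14], it therefore also identifies the skeleton of a polytree perfect map from the exact distribution. Its lack of differentiability agrees with a recent result of Kong [11]: with three or more values, no measure that is continuously differentiable up to the boundary can obey data processing and vanish exactly at independence.

## 4 Conclusions

For exact distributions, all measures that satisfy Borgelt's condition identify the same trees. For contaminated distributions they differ by a polynomial factor in the margin. For each fixed $k\ge3$, mutual information and $\chi^2$ tolerate only $O(\gamma^2)$, whereas adding the swap measure to mutual information gives $\Omega(\gamma^{3/2}/\ln(1/\gamma))$.

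The exponent $3/2$ is the best possible in the following sense. Choosing $k=\lceil1400\ln^2(1/\gamma)\rceil$ in Theorem 1(b) shows that no guarantee of the form $\gamma^\alpha/\mathrm{poly}(k)$ with $\alpha<3/2$ holds for any edge evaluation measure. Theorem 2 achieves $\alpha=1$ from the same marginals by checking Chapman–Kolmogorov equations, so the loss is caused by ranking the edges with a single number each. Other methods, such as [5], also start from such a ranking but add conditional independence tests, and they are not subject to Theorem 1.

The case of a fixed domain size remains open. For fixed $k\ge8$ and $\gamma\to0$, the results above place $\varepsilon^*(k,\gamma)$ between the orders $\gamma^{3/2}/\ln(1/\gamma)$ and $\gamma/\ln(1/\gamma)$.

## References

1. D. Blackwell. Equivalent Comparisons of Experiments. *Annals of Mathematical Statistics* 24:265–272, 1953
2. E. Boix-Adserà, G. Bresler, and F. Koehler. Chow-Liu++: Optimal Prediction-Centric Learning of Tree Ising Models. arXiv:2106.03969, 2021
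3. C. Borgelt. On Identifying Tree-Structured Perfect Maps. *Proc. German Conf. on Artificial Intelligence (KI 2003)*. Springer, 2003
4. M. Casanellas, M. Garrote-López, and P. Zwiernik. Robust Estimation of Tree Structured Models. arXiv:2102.05472, 2021
5. J. Cheng, R. Greiner, J. Kelly, D. Bell, and W. Liu. Learning Bayesian Networks from Data: An Information-Theory Based Approach. *Artificial Intelligence* 137:43–90, 2002
6. C.K. Chui. *An Introduction to Wavelets.* Academic Press, 1992
7. C.K. Chow and C.N. Liu. Approximating Discrete Probability Distributions with Dependence Trees. *IEEE Trans. on Information Theory* 14(3):462–467, 1968
8. T.M. Cover and J.A. Thomas. *Elements of Information Theory (2nd edition).* Wiley, 2006
9. P.J. Huber. Robust Estimation of a Location Parameter. *Annals of Mathematical Statistics* 35:73–101, 1964
10. Y. Kong. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2020
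11. Y. Kong. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225, 2026
12. K.E. Nikolakakis, D.S. Kalogerias, and A.D. Sarwate. Optimal Rates for Learning Hidden Tree Structures. arXiv:1909.09596, 2019
13. J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988
14. G. Rebane and J. Pearl. The Recovery of Causal Polytrees from Statistical Data. *Proc. 3rd Workshop on Uncertainty in Artificial Intelligence*, 222–228, 1987
15. M. Shaked and J.G. Shanthikumar. *Stochastic Orders.* Springer, 2007
16. M. Steel. Recovering a Tree from the Leaf Colourations It Generates under a Markov Model. *Applied Mathematics Letters* 7(2):19–23, 1994
17. V.Y.F. Tan, A. Anandkumar, L. Tong, and A.S. Willsky. A Large-Deviation Analysis of the Maximum-Likelihood Learning of Markov Tree Structures. *IEEE Trans. on Information Theory* 57(3):1714–1735, 2011
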